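# Subtracting the Eigengap:

Claude

*Autonomous unpublished manuscript*

# A short proof of the Fantope error bound for sparse PCA

## Abstract

Vu, Cho, Lei and Rohe showed that their convex relaxation of sparse PCA has Frobenius error at most $4s\lambda/\delta$. Here $s$ is the sparsity, $\delta$ is the eigengap, and $\lambda$ is a penalty level that dominates the entrywise noise. We give a simpler proof with the same hypotheses and the same constant. We exhibit a matrix $M$ within $2s\lambda/\delta$ of the true projection and observe that the estimator is at least as close to $M$ as the truth is. The triangle inequality then gives the bound. The proof needs neither a curvature lemma nor a decomposition of the $\ell_1$ norm of the error. We also derive the statistical rates from first principles and show that the constant 4 cannot be improved.

## 1 Introduction

Principal components analysis (PCA) summarizes a population matrix $\Sigma$ by the span of its $d$ leading eigenvectors. When variables outnumber observations, estimating this subspace from a noisy matrix $S$ requires some structure. Sparse PCA assumes that the subspace involves only $s$ of the $p$ variables.

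Vu, Cho, Lei and Rohe [1] estimate the projection $\Pi$ onto this subspace by a semidefinite program, *Fantope projection and selection*, which extends the DSPCA method [2] beyond $d=1$. Their main theorem [1, Theorem 3.1] says that every solution $\widehat X$ satisfies

$$\|\widehat X-\Pi\|_F\le 4s\lambda/\delta$$

once the penalty level $\lambda$ is at least $\max_{ij}|S_{ij}-\Sigma_{ij}|$. It requires no spiked model and no condition on the rank of $\widehat X$, and their near-optimal rate $(\lambda_1/\delta)s\sqrt{\log p/n}$ follows from it.

The proof in [1] is a sequence of estimates on the unknown error $\widehat X-\Pi$. A curvature lemma bounds its squared norm by a loss in the population objective. Optimality and Hölder's inequality bound that loss by $\ell_1$ norms. These are split along the support of $\Pi$ and reduced by the triangle inequality. Cauchy–Schwarz then returns to the Frobenius norm, one factor of which is cancelled.

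In this paper we split the input matrix instead. The objective becomes a sum of three terms, and $\Pi$ maximizes the first two. Hence $\widehat X$ does at least as well as $\Pi$ on the third, which places it in a small ball through $\Pi$. Our contributions are the following.

1. We prove the main theorem of [1] at full strength in one paragraph (Theorem 3.1). Its only inputs are two standard facts, each proved in one sentence (Lemma 2.1).
2. We show that the constant is sharp (Proposition 3.1).
3. We recover the subspace bound of [1] without a $\sin\Theta$ theorem (Corollary 3.1), and give complete proofs of the general statistical bound and the sample covariance rate (Section 3.3).

All proofs are in Appendix A. They rely on no result from the cited papers.

**Related work** The shortest earlier proof that we know is the one in [1], which combines the curvature lemma of Vu and Lei [3, Lemma 4.2] with the decomposability method of [4]. Versions of the bound for approximate solutions appear in [5, Lemma 4] and [6, Corollary 2]. The curvature inequality has a longer history in numerical analysis (see [7, §3]) and recurs in optimization as quadratic growth [8, Lemma 3], [9, Lemma 4.1].

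Each of our ingredients has a precedent. Closest to our use of $\Sigma-\delta\Pi$ is the observation of Lei and Vu [10, Lemma 1] that $\Pi$ is the Euclidean projection of $\Sigma/\delta$ onto the Fantope. This is equivalent to saying that $\Pi$ maximizes our first term. Choosing a subgradient that cancels the noise off the support is familiar from primal–dual witness arguments [10, 11]. Oymak and Hassibi [12, Lemma 4.2] bound the error of proximal denoising by the distance from the noise to a subdifferential. Our last step is the usual factor-two argument for minimum distance estimators. The contribution here is the splitting that lets these ingredients replace the estimates above.

**Notation** We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $\|A\|_F^2=\langle A,A\rangle$, $\|A\|_{1,1}=\sum_{ij}|A_{ij}|$ and $\|A\|_{\infty,\infty}=\max_{ij}|A_{ij}|$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p$, and $\otimes$ is the Kronecker product. Throughout, $1\le d<p$.

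## 2 Sparse subspace estimation

For $\lambda\ge0$, the estimator $\widehat X$ of [1] is any solution of

$$
\begin{aligned}
\text{maximize}\quad&\langle S,X\rangle-\lambda\|X\|_{1,1}\\
\text{subject to}\quad&X\in\mathcal F^d:=\{X=X^T:\ 0\preceq X\preceq I,\ \operatorname{tr}X=d\}.
\end{aligned}
\tag{1}
$$

The feasible set is the *Fantope*. It contains the rank-$d$ orthogonal projections, which have two extremal properties. The first is Ky Fan's maximum principle [13], in the form given in [14].

**Lemma 2.1.** *Let $A=\sum_k a_ku_ku_k^T$ with $u_1,\dots,u_p$ orthonormal and $a_1\ge\dots\ge a_p$, and let $P=\sum_{k\le d}u_ku_k^T$. Then every $X\in\mathcal F^d$ satisfies*

$$\langle A,X\rangle\le\langle A,P\rangle\qquad\text{and}\qquad\|X\|_F\le\|P\|_F .$$

The lemma involves no eigengap. We will apply it with $a_d=a_{d+1}$.

**Subspace estimation** A solution of (1) may have rank larger than $d$. As in [1], it is rounded to a projection $\widehat\Pi$ onto $d$ leading eigenvectors of $\widehat X$, with ties broken arbitrarily.

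## 3 Theory

We work under the three assumptions of [1].

**Assumption 1** (Symmetry). *Both $S$ and $\Sigma$ are real, symmetric and of order $p$.*

**Assumption 2** (Identifiability). *The gap $\delta:=\lambda_d-\lambda_{d+1}$ is positive.*

**Assumption 3** (Sparsity). *At most $s$ rows of $\Pi$, the projection onto the $d$ leading eigenvectors of $\Sigma$, are nonzero.*

By symmetry, $\Pi$ then has at most $s^2$ nonzero entries. We denote the noise by $W:=S-\Sigma$.

### 3.1 Splitting the input matrix

For any matrix $Z$,

$$S=(\Sigma-\delta\Pi)+Z+\delta M,\qquad\text{where}\quad M:=\Pi+(W-Z)/\delta .$$

The first piece is $\Sigma$ with its eigengap closed, so $\Pi$ still projects onto $d$ of its leading eigenvectors. The second will be chosen so that the penalty absorbs it. Neither piece can favor another feasible point over $\Pi$, so any preference for $\widehat X$ must come from $M$. Since the penalty can absorb all the noise off the support of $\Pi$, we can arrange that $M$ differs from $\Pi$ in at most $s^2$ entries.

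### 3.2 Deterministic error

**Theorem 3.1** (Deterministic error bound; [1, Theorem 3.1]). *If $\lambda\ge\|W\|_{\infty,\infty}$, then every solution of (1) satisfies*

$$\|\widehat X-\Pi\|_F\le 4s\lambda/\delta .$$

The same comparison of distances, with $\widehat X$ in the role of $M$, controls the rounding step.

**Corollary 3.1** (Subspace error). *We always have $\|\widehat\Pi-\Pi\|_F\le2\|\widehat X-\Pi\|_F$. In the setting of Theorem 3.1, this is at most $8s\lambda/\delta$.*

If $\Theta$ is the matrix of canonical angles between the two subspaces, then $\|\widehat\Pi-\Pi\|_F=\sqrt2\,\|\sin\Theta\|_F$. The first inequality is therefore [1, Corollary 3.2].

The constant in Theorem 3.1 is a product of two factors of 2. One arises because the noise and the penalty can push an entry in the same direction, and the other comes from the triangle inequality. Both can be nearly attained at once.

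**Proposition 3.1** (Sharpness). *For each $d\ge2$ there is an instance with $p=s=2d$ and $\lambda=\|W\|_{\infty,\infty}=1$ in which some solution of (1) satisfies*

$$\|\widehat X-\Pi\|_F=\Big(1-\frac1d\Big)\frac{4s\lambda}{\delta}.$$

### 3.3 Statistical properties

For random $S$ it remains to bound the entries of $W$. This step is standard, and we include it so that the rates are proved in full.

**Theorem 3.2** (Statistical error bound; [1, Theorem 3.3]). *Let $\sigma>0$ and $n\ge\log p$. Suppose that for all $i,j$ and $0\le t\le\sigma$,*

$$\mathbb P(|W_{ij}|\ge t)\le2\exp(-4nt^2/\sigma^2).\tag{2}$$

*Take $\lambda=\sigma\sqrt{\log p/n}$. Then, with probability at least $1-2/p^2$,*

$$\|\widehat X-\Pi\|_F\le\frac{4\sigma}{\delta}\,s\sqrt{\log p/n}.$$

**Sample covariance** Let $Y$ have covariance matrix $\Sigma$. Suppose that for some $L>0$,

$$\mathbb P\big(|u^T(Y-\mathbb EY)|\ge t\big)\le\exp\big(-Lt^2/u^T\Sigma u\big)\tag{3}$$

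whenever $t\ge0$ and $u^T\Sigma u>0$.

**Corollary 3.2** ([1, Corollary 3.3]). *Let $S$ be the sample covariance matrix, with divisor $n$ or $n-1$, of $n\ge\max(2,\log p)$ independent copies of $Y$. Put $c=1+104/L$ and $\lambda=c\lambda_1\sqrt{\log p/n}$. Then, with probability at least $1-2/p^2$,*

$$\|\widehat X-\Pi\|_F\le4c\,\frac{\lambda_1}{\delta}\,s\sqrt{\log p/n}.$$

The guarantees in [1] for support recovery and for Kendall's tau use only the statements of the error bounds, so they carry over unchanged.

## 4 Discussion

Our proof and the original rest on the same geometry. Indeed, applying Lemma 2.1 to $\Sigma-\delta\Pi$ and expanding a square recovers the curvature lemma. The saving is that this inequality never has to be formulated or balanced against the penalty. The only quantity to estimate is the norm of the explicit sparse matrix $W-Z$.

The argument also shows how little is required of the optimization problem. It applies to any point of $\mathcal F^d$ whose objective value is at least that of $\Pi$. If $\lambda\|\cdot\|_{1,1}$ is replaced by another convex penalty $R$, then $\Pi$ maximizes $\langle Z,X\rangle-R(X)$ for every subgradient $Z\in\partial R(\Pi)$. The same lines then give

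$$\|\widehat X-\Pi\|_F\le\frac2\delta\,\inf_{Z\in\partial R(\Pi)}\|W-Z\|_F ,$$

whether or not $R$ is decomposable. Finally, Proposition 3.1 lets $d$ grow, and we have not determined the best constant for fixed $d$.

## A Appendix: Proofs

The first two proofs make up the whole argument for the main theorem.

*Proof of Lemma 2.1.* The weights $x_k=u_k^TXu_k$ lie in $[0,1]$ and sum to $d$, so $\langle A,X\rangle=\sum_ka_kx_k\le a_1+\dots+a_d=\langle A,P\rangle$. The eigenvalues of $X$ lie in $[0,1]$, so $\|X\|_F^2\le\operatorname{tr}X=d=\|P\|_F^2$. ∎

*Proof of Theorem 3.1.* Set $Z_{ij}=\lambda\operatorname{sign}(\Pi_{ij})$ where $\Pi_{ij}\ne0$ and $Z_{ij}=W_{ij}$ elsewhere. With $M=\Pi+(W-Z)/\delta$, the objective in (1) equals

$$\langle\Sigma-\delta\Pi,X\rangle+\big(\langle Z,X\rangle-\lambda\|X\|_{1,1}\big)+\delta\langle M,X\rangle .$$

By Lemma 2.1, $\Pi$ maximizes the first term on $\mathcal F^d$, since the $d$ leading eigenvalues of $\Sigma$ still lead after being lowered by $\delta$. It also maximizes the second, which vanishes at $\Pi$ and is never positive because $|Z_{ij}|\le\lambda$. Optimality of $\widehat X$ therefore forces $\langle M,\widehat X\rangle\ge\langle M,\Pi\rangle$. Since also $\|\widehat X\|_F\le\|\Pi\|_F$, expanding the squares gives $\|\widehat X-M\|_F\le\|\Pi-M\|_F$. By the triangle inequality,

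$$\|\widehat X-\Pi\|_F\le2\|\Pi-M\|_F=\frac2\delta\|W-Z\|_F\le\frac{4s\lambda}{\delta},$$

as $W-Z$ has at most $s^2$ nonzero entries, each of magnitude at most $2\lambda$. ∎

*Proof of Corollary 3.1.* Lemma 2.1 with $A=\widehat X$ gives $\langle\widehat X,\widehat\Pi\rangle\ge\langle\widehat X,\Pi\rangle$. The two projections have equal norm, so $\|\widehat\Pi-\widehat X\|_F\le\|\Pi-\widehat X\|_F$. Apply the triangle inequality. ∎

*Proof of Proposition 3.1.* Let

$$G=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad E=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad Q=\frac12\Big(I_2+\frac G{\sqrt2}\Big).$$

Then $G$ has eigenvalues $\pm\sqrt2$, the matrix $Q$ projects onto its positive eigenspace, and every entry of $Q$ is positive. Let $K$ be the $d\times d$ projection with all entries $1/d$. Let $N=dK-I_d$, which has zeros on the diagonal and ones elsewhere. Define

$$\Sigma=2(d-1)\,G\otimes(I_d-2K),\qquad W=E\otimes I_d+G\otimes N,\qquad B=E\otimes I_d-G\otimes N,$$

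and $S=\Sigma+W$. All entries of $W$ and $B$ are $\pm1$. The eigenvalues of $\Sigma$ are $\pm2\sqrt2(d-1)$, each with multiplicity $d$, so

$$\delta=4\sqrt2\,(d-1),\qquad \Pi=\frac12\Big(I_{2d}+\frac G{\sqrt2}\otimes(I_d-2K)\Big).$$

We claim that the rank-$d$ projection $\widehat X=Q\otimes I_d$ solves (1) with $\lambda=1$. Write the objective as

$$\langle S-B,X\rangle+\big(\langle B,X\rangle-\|X\|_{1,1}\big).$$

The matrix $S-B=2(d-2)\,G\otimes(I_d-K)$ commutes with $\widehat X$. It is positive semidefinite on the range of $\widehat X$ and negative semidefinite on its kernel. So $\widehat X$ maximizes the first term by Lemma 2.1. The second term is never positive. It vanishes at $\widehat X$, whose nonzero entries are positive and lie where $B$ equals 1. This proves the claim.

Finally, $\widehat X-\Pi=(G\otimes K)/\sqrt2$ has norm $\sqrt2$, while $4s\lambda/\delta=\sqrt2\,d/(d-1)$. ∎

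*Proof of Theorem 3.2.* Since $\lambda\le\sigma$, we may take $t=\lambda$ in (2). Summing over the $p^2$ entries gives $\mathbb P(\|W\|_{\infty,\infty}\ge\lambda)\le 2p^2e^{-4\log p}=2/p^2$. Outside this event, Theorem 3.1 applies. ∎

*Proof of Corollary 3.2.* We may assume $\mathbb EY=0$. Let $U$ be the sample covariance matrix with divisor $n-1$, and fix $i,j$. Then $U_{ij}$ is the average, over pairs $Y,Y'$ of distinct observations, of

$$h=\tfrac12(Y_i-Y_i')(Y_j-Y_j').$$

This kernel satisfies $\mathbb Eh=\Sigma_{ij}$ and $|h|\le\frac12(Y_i^2+Y_i'^2+Y_j^2+Y_j'^2)$.

Since $\Sigma_{kk}\le\lambda_1$, integrating (3) gives $\mathbb E\exp(LY_k^2/(2\lambda_1))\le2$ for every $k$. With $b=8\lambda_1/L$, convexity of the exponential yields $\mathbb Ee^{2|h|/b}\le2$. By Jensen's inequality, the centered variable $\xi=(h-\Sigma_{ij})/b$ satisfies $\mathbb Ee^{|\xi|}\le(\mathbb Ee^{|h|/b})^2\le2$. Expanding the exponential, for $|\theta|\le1$,

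$$\mathbb Ee^{\theta\xi}\le1+\theta^2\,\mathbb E(e^{|\xi|}-1)\le e^{\theta^2}.$$

We now use Hoeffding's averaging device [15]. Each ordering of the sample determines $m=\lfloor n/2\rfloor\ge n/3$ disjoint consecutive pairs, and hence a mean of $m$ independent copies of $\xi$. The average of these means over all orderings is $(U_{ij}-\Sigma_{ij})/b$. By convexity,

$$\mathbb E\exp\big(m\theta(U_{ij}-\Sigma_{ij})/b\big)\le e^{m\theta^2}.$$

Put $\sigma_0=13b=104\lambda_1/L$. For $0\le t\le\sigma_0$, Markov's inequality with $\theta=\pm t/\sigma_0$ gives

$$\mathbb P(|U_{ij}-\Sigma_{ij}|\ge t)\le2\exp(-12mt^2/\sigma_0^2)\le2\exp(-4nt^2/\sigma_0^2).$$

As in the previous proof, $\|U-\Sigma\|_{\infty,\infty}\le\sigma_0\sqrt{\log p/n}$ with probability at least $1-2/p^2$.

With divisor $n$ we have $S-\Sigma=(1-1/n)(U-\Sigma)-\Sigma/n$. This adds at most $\lambda_1/n\le\lambda_1\sqrt{\log p/n}$ to the bound, because $n\log p\ge2\log2>1$. For either divisor, then, $\|W\|_{\infty,\infty}\le\lambda$ on the same event, and Theorem 3.1 applies. ∎
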